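# On the Uniform Convergence of Normalized Graph Cuts to Weighted Boundary Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

A good cluster boundary is short and avoids regions of high density. Narayanan, Belkin and Niyogi measured this by the weighted volume $\int_S p$ of the boundary $S$. They related it, for one fixed $S$, to a degree-normalized cut in the Gaussian graph on $N$ samples in $\mathbb R^d$, with bandwidth $t>N^{-1/(2d+2)}$ and error $t^\epsilon$, $\epsilon<1/2$. We prove that the cut converges simultaneously for all boundaries of bounded condition number as soon as $Nt^{d/2}\to\infty$, and that this condition cannot be weakened. The density may vanish and may have unbounded support. For $C^2$ densities of compact support we find the order of the uniform error, with a matching lower bound except for a logarithm when $d=5$. We also show that the quadratic form of the normalized Laplacian differs from the cut. For such densities it converges exactly when $Nt^{(d+1)/2}\to\infty$.

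**keywords:** Clustering, Graph Cuts, Uniform Convergence

## 1 Introduction

Imagine a sample from a mixture of two Gaussians, and a program that tries many curves in search of the best way to split it. Under the Low Density Separation assumption [3], a natural score for a curve $S$ is $\int_Sp$, its length weighted by the density. The program does not know $p$. It joins the sample points by weighted edges and adds up the weights of those that cross $S$.

Narayanan, Belkin and Niyogi [13] justified this substitution for a boundary chosen before the data are seen. The program, however, chooses its boundary afterwards, and can bend it through accidental gaps in the sample. What is needed is a bound for all candidates at once. Uniformity over partitions is the main question left open in [13].

We answer it for all boundaries with a given condition number. Some restriction of this kind is unavoidable, since a boundary can be made arbitrarily long without changing the partition of the sample.

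The main difficulty is that each edge weight is divided by random degrees. These do not concentrate uniformly if the mean degree grows slowly or the density is small. We handle them by an exact identity that writes the cut as a sum over single sample points plus a quadratic remainder. The remainder has size $O(1)$ on average per kernel-sized cell along the boundary, apart from the effects of curvature and of variation in $p$.

## 2 Connections and related work

In this section $h=\sqrt t$ is the length scale of the edges.

### 2.1 The cut of a fixed boundary

The main theorem of [13] requires $Nh^{4d+4}>1$, and its best rate is slower than $N^{-1/(4d+4)}$. Later work concerns cuts whose edges are not divided by degrees. For a fixed length scale these have the different limit $\int_Sp^2$.

Maier, von Luxburg and Hein [10] treat hyperplanes and densities bounded below, assuming $Nh^{d+1}/\log N\to\infty$. García Trillos, Slepčev and von Brecht [7] obtain optimal bias and variance bounds for a fixed set, down to $h\gg N^{-2/(d+1)}$. Their cut is a U-statistic. Our sum over single points plays the role of its Hoeffding projection. Our lower bounds show that their sparse regime is not available after degree normalization.

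### 2.2 Optimizing over boundaries

The closest uniform result is that of Arias-Castro, Pelletier and Pudlo [1]. They control the unnormalized cut of a uniform sample over sets of controlled reach, assuming $Nh^{2d+1}\to\infty$. They suggest that $Nh^d\to\infty$ is necessary and, with extra logarithms, may be sufficient. For the normalized cut we obtain this threshold without logarithms, together with the rate. The use of covering numbers for smooth boundaries follows [1]; see also [14] for classification.

A second line of work minimizes unnormalized cuts over all balanced vertex sets. Consistency is proved in [6, 8, 12], ultimately for $Nh^d\gg\log N$, and [5] gives the rate $N^{-1/(4d+2)}$, up to logarithms, for the Cheeger constant. These results place no regularity condition on the partition, but they bound cuts uniformly only from below. Our bounds are two-sided.

### 2.3 Heat flow and normalized Laplacians

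The link between short-time heat flow and perimeter is classical; see [11]. Like [13], we pass from the graph to a heat flow and then to the boundary. Limits of normalized Laplacians applied to smooth functions are found in [9].

For an indicator vector $f$, the theorem of [13] is stated for $f^TLf$, while its proof outline identifies $f^TLf$ with the normalized weight of the crossing edges. These quantities are not equal, so we treat both.

## 3 Summary of the Main Results

Let $d\ge2$ and let $p$ be a probability density on $\mathbb R^d$. A density on a domain is extended by zero.

**Definition 1** *Fix $\tau>0$. The class $\mathcal S_\tau$ consists of the nonempty boundaries $S=\partial S_1$ of open sets $S_1$ with the following property. At every $z\in S$, two open balls of radius $\tau$ touch, one contained in $S_1$ and the other in $S_2:=\mathbb R^d\setminus S_1$.*

These are the oriented separating hypersurfaces of condition number at most $1/\tau$. They need not be bounded or connected.

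Let $K_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$, and write $K_t\varphi$ for convolution. Draw $x_1,\dots,x_N$ independently from $p$. Put $W_{ij}=K_t(x_i-x_j)$ for $i\ne j$, $W_{ii}=0$, and
$$D_i=\sum_jW_{ij},\qquad A_{ij}=\frac{W_{ij}}{\sqrt{D_iD_j}},\qquad L=I-A.$$
Let $X_1,X_2$ index the points in $S_1,S_2$. We write $f$ both for the indicator of $S_1$ and for that of $X_1$. The rescaled cut and quadratic form are
$$\gamma(S)=\frac{\sqrt\pi}{N\sqrt t}\sum_{i\in X_1,\,j\in X_2}A_{ij},\qquad \beta(S)=\frac{\sqrt\pi}{N\sqrt t}\,f^TLf.$$

Throughout, $h=\sqrt t\le1/2$ and $k=Nt^{d/2}$. The letter $U$ ranges over the unit cubes of the integer grid, $aU$ is the concentric dilate, and $w_U=\sup_{3U}p$. We use two hypotheses:
$$\text{(A)}\quad\sum_U\sqrt{w_U}<\infty,\qquad\qquad\text{(B)}\quad p\in C^2(\mathbb R^d),\quad\sum_U\|p\|_{C^2(U)}<\infty.$$
The effective volume of the support is
$$V=\sum_U\min(1,kw_U)^{1-1/d}.$$
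Under (A), $c\le V\le Ck^{1-1/d}$ for $k\ge1$. If $p$ has compact support, then $V\le C$. Finite Gaussian mixtures satisfy (A) and (B), with $V\le C(1+\log k)^{d/2}$.

Unless stated otherwise, positive constants $c,C$ depend only on $d,\tau,p$. Probabilities involving suprema may be read as outer probabilities.

Let $\ell=1$ for $d\le4$, $\ell=\log(1/t)$ for $d=5$, and $\ell=0$ for $d\ge6$. Set
$$\varepsilon(s)=t+\frac V{Nt^{d/2}}+\frac{\ell}{\sqrt{Nt^{(d+1)/4}}}+\sqrt{\frac s{N\sqrt t}}+\frac s{N\sqrt t}.\tag{1}$$

**Theorem 1** *Assume (A).*

*(a) Let $t=t_N\to0$ and $Nt^{d/2}\to\infty$. With probability 1, $\gamma(S)\to\int_Sp$ for every $S\in\mathcal S_\tau$ such that $p$ is continuous at almost every point of $S$. If $p$ is continuous, then with probability 1*
$$\sup_{S\in\mathcal S_\tau}\Big|\gamma(S)-\int_Sp\Big|\to0.$$

*(b) Assume also (B), and let $k\ge1$, $s\ge1$. With probability at least $1-2e^{-s}$,*
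$$\sup_{S\in\mathcal S_\tau}\Big|\gamma(S)-\int_Sp\Big|\le C\varepsilon(s).$$
*For a single fixed $S$, the term containing $\ell$ may be omitted.*

Thus minimizing $\gamma$ over any subfamily of $\mathcal S_\tau$, such as the surfaces that split the sample evenly, minimizes the weighted volume over that subfamily to within $2C\varepsilon(s)$. For compactly supported $p\in C^2$, the best bandwidth and the resulting uniform error both have order
$$N^{-4/(d+9)}\quad(d\le4),\qquad N^{-2/(d+2)}\quad(d\ge5),$$
up to a logarithm when $d=5$.

The quadratic form needs a larger bandwidth and converges more slowly.

**Theorem 2** *Assume (A), and let $t=t_N\to0$.*

*(a) If (B) holds and $k\to\infty$, then with probability 1, for all large $N$,*
$$\sup_{S\in\mathcal S_\tau}\Big|\beta(S)-\int_Sp\Big|\le C\Big(\sqrt t+\frac V{Nt^{(d+1)/2}}\Big).$$

*(b) Let $p$ be continuous, and let $S\in\mathcal S_\tau$ satisfy $\int_{S_1}p>0$. If $\beta(S)\to\int_Sp$ in probability, then $Nt^{(d+1)/2}\to\infty$.*

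*(c) Let $p\in C^2$ have compact support, let $k\to\infty$, and fix $S\in\mathcal S_\tau$. For large $N$, with probability at least $c$, one of the two orientations of $S$ satisfies*
$$\beta(S)-\int_Sp\ge c\Big(\sqrt t+\frac1{Nt^{(d+1)/2}}\Big).$$

*(d) Let $p$ be uniform on a cube, and let $S$ be a bisecting hyperplane parallel to a face. Then $\beta(S)$ does not converge in probability to $\int_Sp$.*

For compactly supported $p\in C^2$, the best uniform rate for $\beta$ is therefore $N^{-1/(d+2)}$. In the range $t>N^{-1/(2d+2)}$ of [13], the bound in (a) is $C\sqrt t$, which is the endpoint $\epsilon=1/2$. Part (d) shows that the statement in [13] needs a hypothesis on $p$ at the edge of its domain.

The next result shows that Theorem 1 is sharp.

**Theorem 3** *(a) Suppose $t_N\to0$ and $\liminf Nt_N^{d/2}<\infty$. There are a smooth compactly supported density and a sphere $S\in\mathcal S_\tau$ for which $\gamma(S)$ does not converge in probability to $\int_Sp$.*

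*(b) Let $p\in C^2$ have compact support and equal a constant $p_0>0$ on $B(0,5\tau)$. For $t\le c$ and $k\ge C$,*
$$E\sup_{S\in\mathcal S_\tau}\Big|\gamma(S)-\int_Sp\Big|\ge c\Big(t+\frac1{Nt^{d/2}}+\frac1{\sqrt{Nt^{(d+1)/4}}}\Big).$$

Theorem 1 is obtained through an intermediate, deterministic quantity.

**Definition 2** *For $S\in\mathcal S_\tau$ put*
$$u=K_tf,\qquad v=|f-u|,\qquad G_S=v-\tfrac12K_tv,\qquad\alpha(S)=\frac{\sqrt\pi}h\int G_S\,p.$$
*Tile $\mathbb R^d$ by cubical cells $Q$ of side $h$, with centers $c_Q$. Write $Q'\sim Q$ if their closures meet. Let $o_Q$ be the oscillation of $\sqrt p$ on $\bigcup_{Q'\sim Q}Q'$, and put*
$$a_Q=\operatorname{dist}(c_Q,S)/h,\qquad\Omega(S)=h^{d-1}\sum_Qo_Q^2e^{-a_Q}.$$

Here $v(x)$ is the fraction of the heat released at $x$ that lies on the other side of $S$ at time $t$. The term $-\frac12K_tv$ accounts for the effect of a sample point on the degrees of its neighbors.

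**Theorem 4** *Assume (A), $k\ge1$ and $s\ge1$. With probability at least $1-2e^{-s}$, every $S\in\mathcal S_\tau$ satisfies*
$$|\gamma(S)-\alpha(S)|\le C\big(\Omega(S)+\varepsilon(s)\big).$$
*For a single fixed $S$, the term containing $\ell$ may be omitted.*

**Theorem 5** *Assume (A). If $p$ is continuous at almost every point of $S$, then $|\alpha(S)-\int_Sp|+\Omega(S)\to0$ as $t\to0$. The convergence is uniform over $\mathcal S_\tau$ if $p$ is continuous. Under (B), this quantity is at most $Ct$.*

## 4 Proofs

Theorem 1(b) follows at once from Theorems 4 and 5. For part (a), take $s=2\log N$ and use the Borel–Cantelli lemma. We have $\varepsilon(s)\to0$ because $V/k\le Ck^{-1/d}$, the third term of (1) equals $\ell h^{(d-1)/4}k^{-1/2}\le Ck^{-1/2}$, and
$$\frac{\log N}{Nh}\le C\Big(t+\frac1k\Big).\tag{2}$$
To check (2), note that its left side is at most $1/(Nh^2)$ if $h\le1/\log N$, and at most $h^2\log^4N/N$ otherwise.

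**Preliminaries:**

Let $\hat U\subset2U$ be the union of the cells centered in $U$. Let $\rho_S=\pm\min(1,\operatorname{dist}(\cdot,S))$, negative on $S_1$.

We use the standard description of $\mathcal S_\tau$ [4, 16]. The outer normal $\mathbf n$ is $1/\tau$-Lipschitz. Within distance $c$ of each of its points, $S$ is a graph with bounded $C^{1,1}$ norm. Normal coordinates are valid, with bounded Jacobian, within distance $\tau/2$ of $S$. We need three consequences.

**(G1)** For $z\in S$, the set $\{x:|(x-z)\cdot\mathbf n(z)|\le|x-z|^2/2\tau\}$ contains $S$, and outside it $S_1$ agrees with its tangent half-space. So within each cell there is a slab of width $Ch^2$ which contains all points within $2h^2$ of $S$, and outside which $S_1$ agrees with a half-space. For $h\le\eta\le1$, the points of a cell within $\eta h$ of $S$ have volume at most $C\eta h^d$. Also $|1-2u|\le Ch$ on $S$, whence
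$$|1-2u|\le C\big(h+\operatorname{dist}(\cdot,S)/h\big).$$

**(G2)** The area of $S\cap3U$ is at most $C$. For $r\le1$, the points of $3U$ within $2r$ of $S$ can be covered by $Cr^{1-d}$ balls of radius $r$. Hence, for $r\ge h$,
$$\int_{3U}e^{-|\rho_S|/r}\le Cr,\qquad\sum_{Q\subset\hat U}e^{-|\rho_S(c_Q)|/r}\le Crh^{-d}.$$

**(G3)** For each $U$ and $\delta\le1$ there is a *$\delta$-net* of at most $\exp(C\delta^{-(d-1)/2})$ members of $\mathcal S_\tau$. This means that every $S$ has a representative $S'$ with $|\rho_S-\rho_{S'}|\le\delta$ on $3U$.

Indeed, cover $6U$ by $C$ small boxes. In the double of each box, $S_1$ is empty, everything, or one side of a graph over a coordinate hyperplane. Bounded subsets of $C^{1,1}$ in $d-1$ variables have sup-norm entropy $O(\delta^{-(d-1)/2})$ [15, Theorem 2.7.1]. Group the surfaces by their type in each box and by their graphs to accuracy $c\delta$, and pick one from each group.

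Gaussian decay gives $v+|G_S|\le Ce^{-\operatorname{dist}(\cdot,S)/h}$.

Let $\nu=\sum_i\delta_{x_i}$ and $\mathbb G\varphi=\int\varphi\,d\nu-N\int\varphi p$. Let $\mathcal B$ be the VC class of intersections of an axis-parallel box with at most two half-spaces. We use two standard facts [2, 15].

**(P1)** Suppose that $F$ is a finite class with $|\varphi|\le b$ and $\int\varphi^2p\le\sigma^2$ for $\varphi\in F$. Put $M=\max_F|\mathbb G\varphi|$ and $H=\log(2|F|)$. Bernstein's inequality gives $EM\le C(\sigma\sqrt{NH}+bH)$. The Talagrand–Bousquet inequality gives $M\le2EM+C(\sigma\sqrt{Ns}+bs)$ with probability at least $1-e^{-s}$.

**(P2)** If $\mu_n$ is the empirical measure of $n$ samples from any law $\mu$, then $E\exp(cn\sup_{B\in\mathcal B}|\mu_n(B)-\mu(B)|^2)\le C$.

Finally, we need the Koksma–Hlawka inequality in a crude form. For a signed measure $\sigma$ on $[0,1]^d$,
$$\Big|\int\varphi\,d\sigma\Big|\le C\|\varphi\|_{C^d}\sup_{\text{boxes }B}|\sigma(B)|.\tag{3}$$
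This follows by applying the fundamental theorem of calculus in each coordinate, which expresses $\varphi$ as a mixture of indicators of boxes.

**Theorem 4:**

Let $n_Q=\nu(Q)$. We measure the irregularity of the sample near $Q$ by
$$T_Q=\sqrt{n_Q}\,\sup_{B\in\mathcal B}\Big|\frac{\nu(B\cap Q)}{n_Q}-\frac{\operatorname{vol}(B\cap Q)}{h^d}\Big|,$$
$$Z_Q=1_{\{n_Q>0\}}+h\sqrt{n_Q}+T_Q+\max_{Q'\sim Q}|\sqrt{n_Q}-\sqrt{n_{Q'}}|,$$
with $T_Q=0$ for empty cells.

Call $x_i$ *isolated* if $a=\operatorname{dist}(x_i,S)>h$ and no other sample point is within $a/2$ of it. Let $I(S)$ be the number of isolated points. Put
$$P_{ij}=W_{ij}/D_i,\qquad e_{ij}=\big(\sqrt{P_{ij}}-\sqrt{P_{ji}}\big)^2.$$
The $e_{ij}$ will be needed for Theorem 2.

**Lemma 1** *For every configuration of $N\ge2$ points and every $S\in\mathcal S_\tau$,*
$$\Big|\sum_{X_1\times X_2}A_{ij}-\int G_S\,d\nu\Big|+\sum_{X_1\times X_2}e_{ij}\le C\sum_QZ_Q^2e^{-a_Q}+CI(S).$$
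*Moreover, $\sum_{i<j}e_{ij}\le C\sum_QZ_Q^2$.*

*Proof.* Dilate space by $1/h$. Cells become unit cubes, the kernel becomes $K=K_1$, and the slabs in (G1) have width $Ch$. Put
$$D=K\nu,\qquad q=\sqrt D,\qquad\xi=(\nu-D\,dx)/q,\qquad Y_Q=\max_{Q'}Z_{Q'}e^{-|c_Q-c_{Q'}|}.$$
Bounding the maximum by a sum gives
$$\sum Y_Q^2e^{-a_Q}\le C\sum Z_Q^2e^{-a_Q},\qquad\sum Y_Q^2\le C\sum Z_Q^2.$$
So it suffices to prove the lemma with $Y_Q$ in place of $Z_Q$.

*Step 1: estimates in one cell.* Fix $Q$, and write $n=n_Q$ and $Y=Y_Q$. For another cell $Q'$, let $r=|c_Q-c_{Q'}|$. Then $T_{Q'}\le Y_{Q'}\le e^rY$. A chain of adjacent cells gives $|\sqrt{n_{Q'}}-\sqrt n|\le e^{2r}Y$. Therefore
$$|(\nu-n\,dx)(B\cap Q')|\le Ce^{4r}(Y\sqrt n+Y^2)\qquad(B\in\mathcal B).$$
Apply (3) to the kernel and its derivatives, and sum over $Q'$. This gives
$$\|D-n\|_{C^d(Q)}\le C(Y\sqrt n+Y^2),\qquad K_2\nu\le C(n+Y^2)\ \text{ on }Q.\tag{4}$$
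Also $D\ge cn$ on $Q$, so $\int_Qd\nu/D\le C$.

We claim that $|q-\sqrt n|\le CY$ on $Q$, and that for $m=1,2$ and $\|\varphi\|_{C^d(Q)}\le1$,
$$\Big|\int_{Q\cap S_m}\varphi\,d\xi\Big|\le CY,\qquad\Big|\int_{Q\cap S_m}\varphi\,(q-\sqrt n)\,d\xi\Big|\le CY^2.\tag{5}$$

If $\sqrt n<Y$, then $q\le CY$ by (4), and $|\xi|(Q)\le C\sqrt n+\int_Qq\le CY$. The claim follows.

If $\sqrt n\ge Y$, then (4) and $D\ge cn$ give $\|q-\sqrt n\|_{C^d(Q)}\le CY$ and $\|1/q\|_{C^d(Q)}\le C/\sqrt n$. The slab of (G1) has $(\nu+n\,dx)$-measure at most $Chn+T_Q\sqrt n\le CY\sqrt n$. Replacing $S_m$ by a half-space, we obtain
$$|(\nu-D\,dx)(B\cap Q\cap S_m)|\le CY\sqrt n$$
for all boxes $B$. Now (3) proves the claim.

Applying the claim to $Q'$ also shows that $|q-\sqrt n|\le Ce^{2r}Y$ on $Q'$.

*Step 2: an identity.* Let $A^\circ_{ij}=W_{ij}/(q(x_i)q(x_j))$. Then
$$\sum_{X_1\times X_2}A^\circ_{ij}=\iint_{S_1\times S_2}K(x-y)\frac{\nu(dx)}{q(x)}\frac{\nu(dy)}{q(y)}.$$
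Substitute $\nu/q=q\,dx+\xi$, and use
$$q(x)q(y)=\tfrac12\big(D(x)+D(y)\big)-\tfrac12\big(q(x)-q(y)\big)^2,$$
$$q(y)\,\xi(dx)=\nu(dx)-D(x)\,dx+\big(q(y)-q(x)\big)\xi(dx).$$
The terms linear in $D$ and $\nu$ add up to
$$\tfrac12\int vD+\int v\,d\nu-\int vD=\int G_S\,d\nu.$$
Hence $\sum_{X_1\times X_2}A^\circ_{ij}-\int G_S\,d\nu$ equals
$$\begin{aligned}\iint_{S_1\times S_2}K(x-y)\Big[&\xi(dx)\xi(dy)-\tfrac12\big(q(x)-q(y)\big)^2dx\,dy\\&+\big(q(y)-q(x)\big)\xi(dx)\,dy+\big(q(x)-q(y)\big)dx\,\xi(dy)\Big].\end{aligned}\tag{6}$$

The part of (6) over $Q\times Q'$ is at most $Ce^{-cr^2}Y_Q^2$ in absolute value. For the first term, apply (5) in $y$ to $K$ and its $x$-derivatives, and then apply (5) in $x$. The second term is bounded pointwise. For the third, write $q(y)-q(x)=(q(y)-\sqrt n)-(q(x)-\sqrt n)$ and use both parts of (5). The fourth is symmetric.

A pair of cells contributes only if $Q$ meets $S_1$ and $Q'$ meets $S_2$, which forces $a_Q\le r+\sqrt d$. So (6) is at most $C\sum_QY_Q^2e^{-a_Q}$ in absolute value.

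*Step 3: removing the loops.* We have $D(x_i)=D_i+K(0)$. Put $\theta_i=K(0)/D(x_i)\le1$, so that $\sum_{x_i\in Q}\theta_i\le C$. If $D_i\le D_j$, then
$$0\le A_{ij}-A^\circ_{ij}=A_{ij}\Big(1-\sqrt{(1-\theta_i)(1-\theta_j)}\Big)\le\theta_iP_{ij}.$$
Thus the two cuts differ by at most $\sum_i\theta_i\pi_i$, where $\pi_i\le1$ is the sum of $P_{ij}$ over the points on the other side of $S$ from $x_i$.

Isolated points contribute at most $I(S)$. Let $x_i\in Q$ be a non-isolated point at distance $a$ from $S$. Note that $Y_Q\ge1$. If $a>1$, then $D_i\ge K(0)e^{-a^2/16}$, and so
$$D_i\ge\tfrac12e^{-a^2/16}D(x_i)\ge ce^{-a^2/16}n_Q.$$
The weights from $x_i$ to the other side total at most $Ce^{-a^2/8}K_2\nu(x_i)$. By (4), $\pi_i\le Ce^{-a^2/16}Y_Q^2$. This bound is trivial for $a\le1$. Consequently
$$\sum_i\theta_i\pi_i\le C\sum_QY_Q^2e^{-a_Q}+I(S).$$

Finally, since $(1-\sqrt{1-\theta})^2\le\theta$,
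$$e_{ij}\le3\theta_iP_{ij}+3\theta_jP_{ji}+3W_{ij}\frac{(q(x_i)-q(x_j))^2}{D(x_i)D(x_j)}.$$
By Step 1, the last term sums to at most $Ce^{-cr^2}Y_Q^2$ over $Q\times Q'$. Summing over crossing pairs, or over all pairs, gives the remaining assertions. ∎

We now bring in the randomness. Let $\lambda_Q=N\int_Qp$. Define $T'_Q$ like $T_Q$, with the conditional law of $p$ on $Q$ in place of the uniform law. Put
$$\zeta_Q=1_{\{n_Q>0\}}+T'_Q+|\sqrt{n_Q}-\sqrt{\lambda_Q}|.$$
The two laws on $Q$ differ in total variation by at most $\min(1,2o_Q\sqrt{k/\lambda_Q})$, so $T_Q\le\zeta_Q+2\sqrt k\,o_Q$. Also $|\sqrt{\lambda_Q}-\sqrt{\lambda_{Q'}}|\le\sqrt k\,o_Q$ for $Q'\sim Q$. Hence
$$Z_Q^2\le C\Big(\sum_{Q'\sim Q}\zeta_{Q'}^2+ko_Q^2+t\lambda_Q\Big).\tag{7}$$

Cubes with $w_U=0$ have $\zeta_Q=0$ on $\hat U$ and may be ignored. For the others, define
$$r_U=\max\big(h,(Nw_U)^{-1/d}\big),\qquad\phi_S(Q)=e^{-|\rho_S(c_Q)|/r_U}\quad(Q\subset\hat U),$$
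and put $\Sigma(S)=\sum_Q\zeta_Q^2\phi_S(Q)$. Note that $\phi_S(Q)\ge e^{-a_Q}$ and $\sum_Ur_U^{1-d}=h^{1-d}V$. Since $\min(1,\lambda_Q)\le(h/r_U)^d$, (G2) gives
$$\sum_{Q\subset\hat U}\min(1,\lambda_Q)\,\phi_S(Q)\le Cr_U^{1-d}.\tag{8}$$

**Lemma 2** *With probability at least $1-e^{-s}$,*
$$\sup_S\Sigma(S)\le C(h^{1-d}V+s+\log N),\qquad\sum_Q\zeta_Q^2\le C(h^{-d}V+s+\log N).$$

*Proof.* First take a Poisson process of intensity $Np$, so that the $\zeta_Q$ are independent. Chernoff's bound gives $P(|\sqrt{n_Q}-\sqrt{\lambda_Q}|>a)\le2e^{-a^2}$. Together with (P2), this yields $Ee^{c\zeta_Q^2}\le C$. The bound $\zeta_Q^2\le C(n_Q+\lambda_Q)$ also yields $\log Ee^{c\zeta_Q^2}\le C\lambda_Q$. By Jensen's inequality,
$$\log Ee^{c\phi\zeta_Q^2}\le C\phi\min(1,\lambda_Q)\qquad(0\le\phi\le1).$$
Taking $\phi=1$ and using Markov's inequality gives the second bound.

For the first, choose a member $S_U$ of an $r_U$-net in each cube with $r_U\le1$. In the other cubes use one fixed surface, since there $\phi_S\in[e^{-1},1]$. There are at most $\exp(Ch^{1-d}V)$ combinations, and every $S$ has one for which $\phi_S\le e\,\phi_{S_U}$ on each $\hat U$. By (8), each combination satisfies
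$$\log E\exp\Big(c\sum_U\sum_{Q\subset\hat U}\zeta_Q^2\phi_{S_U}(Q)\Big)\le Ch^{1-d}V.$$
Apply Markov's inequality and a union bound.

Conditioning on exactly $N$ points multiplies failure probabilities by at most $3\sqrt N$. This accounts for the term $\log N$. ∎

Next we count the isolated points in $\hat U$. Each cell contains at most $C$ of them. If such a point has $|\rho_S|\le r_U$, then its cell has $\zeta_Q^2\phi_S(Q)\ge c$. Other isolated points can occur only if $r_U<1$. Those at distance between $r$ and $2r$ from $S$, where $r\le1$, are $r/2$-separated, so by (G2) there are at most $Cr^{1-d}$ of them. At most $C$ lie at distance greater than 1. Summing over $r=2^jr_U$ and over $U$ gives
$$I(S)\le C\Sigma(S)+Ch^{1-d}V.$$

Put $b_\times(S)=\frac{\sqrt\pi}{Nh}\sum_{X_1\times X_2}e_{ij}$. By (G2), $\sum_Q\lambda_Qe^{-a_Q}\le CNh$. Combining Lemmas 1 and 2 with (2) and (7), we find that with probability at least $1-e^{-s}$, for all $S$,
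$$\Big|\gamma(S)-\alpha(S)-\frac{\sqrt\pi}{Nh}\mathbb GG_S\Big|+b_\times(S)\le C\Big(\Omega(S)+t+\frac Vk+\frac s{Nh}\Big).\tag{9}$$

We have $|G_S|\le C$ and $\int G_S^2p\le Ch$. So (P1) completes the proof for a fixed $S$. The following lemma completes it in general.

**Lemma 3** *On the event of Lemma 2, outside a further event of probability $e^{-s}$, we have $\sup_S|\mathbb GG_S|\le CNh\,\varepsilon(s)$.*

*Proof.* Call $U$ *dense* if $kw_U\ge1$. There are at most $V$ dense cubes. In the other cubes $\lambda_Q<1$ and $n_Q\le2\zeta_Q^2+2\lambda_Q$. By (8), they contribute at most $C\Sigma(S)+Ch^{1-d}V$ to $|\mathbb GG_S|$.

*Increments.* Let $U$ be dense, so that $r_U=h$. Suppose that $|\rho_S-\rho_{S'}|\le\eta h$ on $3U$, where $h\le\eta\le1$. Primes will refer to $S'$. Since $v=f+u-2fu$,
$$G_S-G_{S'}=(1-2f)(u-u')-\tfrac12K_t(v-v')+(f-f')(1-2u').\tag{10}$$
Let $\Delta=S_1\triangle S_1'$. Inside $3U$, this set lies within $\eta h$ of both surfaces. By (G1), the last term of (10) is at most $C\eta1_\Delta$ there.

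We have $|v-v'|\le1_\Delta+K_t1_\Delta$. So $u-u'$ and $K_t(v-v')$, and their derivatives up to order $d$ in the variable $x/h$, are bounded by $CK_{3t}1_\Delta$. On $\hat U$, (G1) gives
$$K_{3t}1_\Delta\le C\eta e^{-|\rho_S|/h}+Ce^{-c/t}\le C\eta e^{-|\rho_S|/h}.$$
In particular, $1_{\hat U}(G_S-G_{S'})$ has supremum at most $C\eta$ and second moment at most $C\eta^2hw_U$.

*The finest scale.* Use the $\eta h$-nets for $\eta=1,\frac12,\dots,\eta_*$, where $h\le\eta_*<2h$. Let $S_U$ represent $S$ in the finest net. By the definition of $\zeta_Q$,
$$\sup_{B\in\mathcal B}|\mathbb G1_{B\cap Q}|\le3\zeta_Q\big(\sqrt{\lambda_Q}+\zeta_Q\big).$$
The slab of (G1) has $Np$-measure at most $Chkw_U$, and it contains $\Delta\cap Q$. Apply (3) on each side of $S$ to the first two terms of (10), and bound the third using the mass of the slab. For $Q\subset\hat U$ this gives
$$\begin{aligned}|\mathbb G(1_Q(G_S-G_{S_U}))|&\le Ch\,\phi_S(Q)\big(\zeta_Q\sqrt{\lambda_Q}+\zeta_Q^2+hkw_U\big)\\&\le C\phi_S(Q)\big(\zeta_Q^2+tkw_U\big).\end{aligned}$$
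The total over all dense cubes is at most $C\Sigma(S)+CNht$.

*Chaining.* It remains to bound $M=\max|\mathbb G\sum_U1_{\hat U}G_{S_U}|$. Here the sum is over dense cubes, and the maximum is over all choices from the finest nets.

Write each $G_{S_U}$ as a telescoping sum along its representatives in the successive nets. At level $\eta$ there are at most $e^{CH_\eta}$ increments, where $H_\eta=(\eta h)^{-(d-1)/2}\le h^{1-d}$. By (P1) and (A),
$$\frac{EM}{Nh}\le\frac C{Nh}\sum_{U\text{ dense}}\sum_\eta\eta\Big(\sqrt{Nhw_UH_\eta}+H_\eta\Big)\le\frac{C\sum_\eta\eta^{(5-d)/4}}{\sqrt{Nh^{(d+1)/2}}}+\frac{CV}k.$$
For $d\le5$, the last sum over $\eta$ is at most $C\ell$. For $d\ge6$ it is at most $Ch^{(5-d)/4}$, and the corresponding term is at most $Chk^{-1/2}\le C(t+1/k)$.

The second part of (P1), with $b=C$ and $\sigma^2=Ch$, finishes the proof. ∎

**Theorem 5:**

We first show that, for $\varphi\in C^2(\mathbb R^d)$,
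$$\Big|\frac{\sqrt\pi}h\int G_S\varphi-\int_S\varphi\Big|\le Ct\sum_U\|\varphi\|_{C^2(U)}.\tag{11}$$
By a partition of unity, we may assume that $\varphi$ is supported in one cube $2U$ and has $C^2$ norm at most 1. Put $J(t)=\int v\varphi$. Since $|\varphi-K_t\varphi|\le Ct$, with Gaussian decay outside $3U$,
$$\int G_S\varphi=\tfrac12J(t)+\tfrac12\int v(\varphi-K_t\varphi)=\tfrac12J(t)+O(th).$$

We have $J(0+)=0$, $\partial_tv=(1-2f)\operatorname{div}\nabla u$, and $\nabla u(x)=-\int_SK_t(x-y)\mathbf n(y)\,dy$. Integrating by parts on each side of $S$ gives
$$J'(t)=2\int_S\varphi(z)\int_SK_t(z-y)\,\mathbf n(z)\cdot\mathbf n(y)\,dy\,dz+\int_S\mathbf n\cdot K_t\big((1-2f)\nabla\varphi\big).$$
On $S$, (G1) gives $K_t((1-2f)\nabla\varphi)=(1-2u)\nabla\varphi+O(h)=O(h)$. This function also has Gaussian decay outside $3U$. So the last integral is $O(h)$.

Near $z$, write $S$ as the graph of a function $\psi(w)=O(|w|^2)$ over its tangent plane. Then $\mathbf n(z)\cdot\mathbf n(y)\,dy=dw$, and the inner integral is
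$$(4\pi t)^{-d/2}\int_{|w|\le c}e^{-(|w|^2+\psi(w)^2)/4t}\,dw+O(e^{-c/t})=\frac{1+O(t)}{\sqrt{4\pi t}}.\tag{12}$$
Thus $J'(t)=(\pi t)^{-1/2}\int_S\varphi+O(\sqrt t)$. Integration in $t$ proves (11).

*Under (B).* Let $b_U$ bound the first two derivatives of $p$ on $5U$, with $\sum b_U<\infty$. Take a step of length $|\nabla p|/b_U$ against the gradient. Taylor's formula and $p\ge0$ give Glaeser's inequality $|\nabla p|^2\le2b_Up$ on $3U$. Hence
$$o_Q^2\le Cb_Ut\qquad(Q\subset\hat U).\tag{13}$$
By (G2), $\Omega(S)\le Ct$. The bound on $\alpha$ is (11).

*For continuous $p$.* By (G2), both terms on the left of (11) are bounded by $C\sum_U\sup_U|\varphi|$, uniformly in $S$ and $t$. Approximate $p$ in this norm by smooth compactly supported functions. This gives the uniform convergence of $\alpha$. Also $\Omega(S)\le C\sum_U\max_{Q\subset\hat U}o_Q^2$, which tends to 0 by dominated convergence, since $o_Q^2\le w_U$.

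*For $p$ continuous almost everywhere on $S$.* Normal coordinates and dominated convergence give, for smooth compactly supported $\varphi$,
$$\limsup_{t\to0}\frac1h\int e^{-\operatorname{dist}(\cdot,S)/h}|p-\varphi|\le C\int_S|p-\varphi|.$$
The right side can be made arbitrarily small, so (11) gives $\alpha(S)\to\int_Sp$. The same argument, applied to the function equal to $o_Q^2$ on each cell $Q$, gives $\Omega(S)\to0$. ∎

**Theorem 2:**

Since $\sum_jP_{ij}=1$ and $A_{ij}=\sqrt{P_{ij}P_{ji}}$,
$$f^TLf=\sum_{X_1\times X_2}P_{ij}+\sum_{\{i,j\}\subset X_1}e_{ij}.\tag{14}$$
Let $b(S)$ be the last sum multiplied by $\sqrt\pi/(Nh)$. It collects contributions from all of $S_1$.

We have $|P_{ij}-A_{ij}|=\sqrt{P_{ij}e_{ij}}\le\sqrt{A_{ij}e_{ij}}+e_{ij}$. By Cauchy–Schwarz,
$$|\beta-\gamma-b|\le\sqrt{\gamma b_\times}+b_\times.\tag{15}$$

*Part (a).* Put $\delta=h+V/(hk)$ and $s=2\log N$. By (2), (9) and Theorem 1, almost surely for large $N$ and for all $S$,
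$$b_\times\le Ch\delta,\qquad\Big|\gamma-\int_Sp\Big|\le C\sqrt{h\delta},\qquad\gamma\le C.$$
Lemmas 1 and 2, with (7) and (13), give $\sum_{i<j}e_{ij}\le C(h^{-d}V+Nt+\log N)$. Hence $b\le C\delta$. As $h\le\delta$, (15) proves (a).

For the lower bounds we rescale the weights to $W_{ij}=e^{-|x_i-x_j|^2/4t}$, which changes neither $A$ nor $P$. We repeatedly use the fact that a random variable in $[0,M]$ with mean at least $cM$ is at least $cM/2$ with probability at least $c/2$. Fix a ball $O$ with $p\ge c$ on its double, and a unit vector $\mathbf e$. Constants may now depend on $O$.

*The case $k\ge k_0>0$.* Here constants may also depend on $k_0$. Condition on $x_i\in O$ and $x_j\in B(x_i+2h\mathbf e,h)$. Then $D_j-D_i$ is a sum of $N-2$ independent bounded variables. Its variance is of order $k$, and its mean is
$$(N-2)(4\pi t)^{d/2}\big(K_tp(x_j)-K_tp(x_i)\big).$$
Suppose this mean is always at least $m\ge0$ in absolute value. The fourth moment is at most $C$ times the squared second moment. By the Paley–Zygmund and Markov inequalities, with conditional probability at least $c$,
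$$(D_i-D_j)^2\ge c(k+m^2)\quad\text{and}\quad D_i,D_j\le Ck.$$
Such a pair has $e_{ij}\ge c(k+m^2)/k^3$.

The expected number of these pairs is at least $ck^2h^{-d}$. Their number never exceeds $Ck^2h^{-d}$, because $D_i\le Ck$ allows only $Ck$ points within $3\sqrt d\,h$ of $x_i$. So with probability at least $c$, their contribution satisfies
$$\frac1{Nh}\sum e_{ij}\ge c\Big(\frac1{hk}+\frac{m^2}{hk^2}\Big).\tag{16}$$

*The case $k\to0$.* We use the following observation. Let $p\le p_1$ and $r=(Np_1)^{-1/d}$. Suppose that $r\ge C_dh$ and $N$ is large. Fix a location $x$ and up to three sample points. With probability at least $c_d$, the remaining points satisfy
$$|x_l-x|\ge10r\ \text{ for all }l,\qquad\sum_le^{-|x_l-x|^2/20t}\le1.\tag{17}$$
Indeed, the first event has probability bounded below, and the sum has mean at most $C_d(h/r)^d$.

Under (17), every $y\in B(x,4r)$ has $|y-x_l|^2\ge16r^2+|x-x_l|^2/5$. So the remaining points add at most $e^{-4r^2/t}$ to any degree in that ball.

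Now let $k\to0$, so that $r/h\to\infty$. For each $i$, the following event has probability at least $c$: $x_i\in O$, two other points lie in $B(x_i+3r\mathbf e,r/2)$, and the rest satisfy (17) at $x=x_i$. Let $x_j$ be the nearer of the two. Then $P_{ij}\ge1/3$ and $P_{ji}\le e^{-5r^2/4t}$, so $e_{ij}\ge1/4$. With probability at least $c$, these pairs contribute at least $cN$ to $\sum e_{ij}$.

*Part (b).* Take $O$ with its double inside $S_1$. Suppose that $hk$ is bounded along a subsequence, and pass to a further one on which $k$ has a limit in $[0,\infty]$.

If the limit is finite, the two cases above give $\beta\ge b\ge c/h$ with probability at least $c$. If it is infinite, then (9), (15) and Theorems 1 and 5 give $\beta-b\to\int_Sp$. But (16) with $m=0$ gives $b\ge c$ with probability at least $c$. Convergence fails either way.

*Part (c).* Choose $O$ so small that $\nabla p$ is close to a fixed positive multiple of $\mathbf e$ on its double. Then (16) holds with $m=ckh$, and its right side is at least $c\delta$.

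By (14), the values of $\beta$ for the two orientations of $S$ almost surely add up to
$$2\gamma(S)+\frac{\sqrt\pi}{Nh}\sum_{i<j}e_{ij}.$$
By Theorem 1(b), $\gamma(S)-\int_Sp=O_P(t+1/k+h^{(d-1)/2}k^{-1/2})=o_P(\delta)$. This proves (c).

*Part (d).* If $k$ is bounded along a subsequence, argue as in (b). Otherwise $\beta-b\to\int_Sp$, as before.

Repeat the proof of (16), replacing $O$ by the inner layer of thickness $h$ over a small central patch of the face that lies in $S_1$. Take $\mathbf e$ to be the inner normal. Now $m=ck$ is admissible, and both counts of pairs are multiplied by $h$. Hence $b\ge c$ with probability at least $c$. ∎

**Theorem 3:**

*Part (a).* Pass to a subsequence on which $k\le k_1$. Let $S$ be a sphere of radius $\tau$, with area $|S|$. For small $p_1$, choose a smooth compactly supported density $p\le p_1$ that equals $p_1$ near $S$. Put $r=(Np_1)^{-1/d}$, so that $r/h\ge(k_1p_1)^{-1/d}$.

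Count the pairs $(i,j)\in X_1\times X_2$ with $|x_i-x_j|\le r$ for which the other points satisfy (17) at $x=x_i$. Each has $D_i,D_j\le2W_{ij}$, hence $A_{ij}\ge1/2$.

For large $N$ the expected count is at least $c_d|S|r^{1-d}$. The count is at most $C_d|S|r^{1-d}$, since the points $x_i$ are $10r$-separated and lie within $r$ of $S$. So with probability at least $c_d$,
$$\gamma(S)\ge c_d\,\frac rh\int_Sp.$$
For small enough $p_1$, this exceeds $2\int_Sp$.

*Part (b), the bias.* Let $S_1=B(0,R)$ with $R\in\{2\tau,3\tau\}$. We compute $E\gamma(S)$ as $t\to0$ and $k\to\infty$.

Use the weights $W_{ij}=K_1((x_i-x_j)/h)$, and put $\lambda=kp_0$. Condition on $x_i=x\in S_1$ and $x_j=y$, and put $z=(x-y)/h$. Compact support gives $|z|\le C/h$. So, except with probability $Ce^{-c|z|^2}$, another point lies within $|x-y|/2$ of $x$, and then $P_{ij}\le e^{-3|z|^2/16}$. Therefore
$$EA_{ij}^2+EP_{ij}^2\le2EP_{ij}\le Ce^{-c|z|^2}.$$
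By Cauchy–Schwarz, an event of probability $Ce^{-c\lambda}$ contributes at most $Ce^{-c\lambda-c|z|^2}$ to $EA_{ij}$ or $EP_{ij}$. By Chernoff's bound this applies to $\{D_i<\lambda/2\}$, and also to $\{D_j<\lambda/2\}$ when $|x-y|\le\tau$.

In particular, $EP_{ij}\le Ce^{-c|z|^2}/\lambda$. Over any set of pairs, $\sum A_{ij}\le(N\sum P_{ij})^{1/2}$. So pairs with $|x-y|>\tau$ contribute $O(e^{-c/t})$ to $E\gamma$.

For the other pairs, put $\chi_i=D_i/\lambda-1$. When $\chi_i,\chi_j\ge-1/2$,
$$\frac\lambda{\sqrt{D_iD_j}}=1-\frac{\chi_i+\chi_j}2+\frac38(\chi_i^2+\chi_j^2)+\frac14\chi_i\chi_j+O(|\chi_i|^3+|\chi_j|^3).$$
Up to errors $O(k^{-3/2}+1/N+e^{-c/t})=o(t+1/k)$, uniformly in $x,y$,
$$E\chi_i=\frac{K_1(z)}\lambda,\qquad E\chi_i^2=\frac{K_2(0)}\lambda,\qquad E\chi_i\chi_j=\frac{K_2(z)}\lambda,\qquad E|\chi_i|^3=0,$$
and likewise for $j$. Hence
$$EA_{ij}=\frac{K_1(z)}\lambda\Big(1+\frac{\frac34K_2(0)+\frac14K_2(z)-K_1(z)}\lambda\Big)+\frac{e^{-c|z|^2}}\lambda\,o(t+1/k).\tag{18}$$

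To integrate (18), use $K_1(z)K_a(z)=K_{1+a}(0)K_{a/(1+a)}(z)$. For the sphere, $\psi(w)^2=|w|^4/4R^2+O(|w|^6)$. So the numerator in (12) is $1-(d^2-1)t/4R^2+O(t^2)$. The formula for $J'$, with $\varphi=1$, then gives
$$\sqrt{\frac\pi t}\iint_{S_1\times S_2}K_t(x-y)\,dx\,dy=|S|\Big(1-\frac{(d^2-1)t}{12R^2}+O(t^2)\Big).$$
Using this at times $t$, $t/2$ and $2t/3$, we obtain
$$\frac{E\gamma(S)-\int_Sp}{|S|}=\frac{\kappa_d}k-\frac{p_0(d^2-1)}{12R^2}\,t+o(t+1/k),$$
where
$$\kappa_d=\Big(\frac34-\frac1{\sqrt2}\Big)K_2(0)+\frac14\sqrt{\frac23}\,K_3(0)>0.$$
The two main terms cannot cancel for both radii. So the expected supremum is at least $c(t+1/k)$.

*Part (b), the fluctuation.* Let $S^0$ be the sphere of radius $3\tau$. Place $m\asymp h^{-(d-1)/2}$ smooth outward radial bumps on it. Each has a plateau of height $Mh$ and radius $M'\sqrt h$, and support of twice that radius. The supports are at least $\sqrt h$ apart.

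Choose $M$ large, and then $M'$ much larger. Any selection $\omega\in\{0,1\}^m$ of the bumps then gives a small $C^2$ perturbation $S^\omega$ of the sphere. It is convex with principal curvatures at most $1/\tau$, so it belongs to $\mathcal S_\tau$ by Blaschke's rolling theorem.

Let $v_0$ correspond to $S^0$, and $v_j$ to bump $j$ alone. Put $g_j=(I-\frac12K_t)(v_j-v_0)$. In $v=f+u-2fu$, only the product couples different bumps, and it does so across a distance of at least $c\sqrt h$. Therefore
$$\Big\|G_{S^\omega}-G_{S^0}-\sum_j\omega_jg_j\Big\|_\infty\le Ce^{-c/h}.$$

Within $ch$ of $S^0$ and beneath the middle of plateau $j$, we have $v_0\ge1/3$ and $v_j\le1/4$. Since $K_t$ is a contraction on $L^2(dx)$,
$$\|g_j\|_2^2\ge\tfrac14\|v_j-v_0\|_2^2\ge ch^{(d+1)/2}.$$
Also $|g_j|\le C$ and $\|g_j\|_1\le Ch^{(d+1)/2}$, and $g_j$ is exponentially small outside $B(0,5\tau)$. Thus $\operatorname{Var}\mathbb Gg_j\ge cNh^{(d+1)/2}\ge c$. Comparing the second and fourth moments gives $E|\mathbb Gg_j|\ge c\sqrt{Nh^{(d+1)/2}}$.

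The range of $\sum_j\omega_j\mathbb Gg_j$ over $\omega$ has length $\sum_j|\mathbb Gg_j|$. So
$$E\sup_S|\mathbb GG_S|\ge cm\sqrt{Nh^{(d+1)/2}}-CNe^{-c/h}.$$
Integrating the tail bound (9) and using Theorem 5, we conclude that
$$E\sup_S\Big|\gamma(S)-\int_Sp\Big|\ge\frac c{\sqrt{Nh^{(d+1)/2}}}-C\Big(t+\frac1k\Big).$$
A suitable convex combination of this bound and the bias bound proves (b). ∎

## 5 Conclusion

The degree-normalized cut estimates the weighted volume of all boundaries of bounded condition number at once, as soon as the mean degree diverges. Its uniform error has three sources: smoothing by the kernel, noise in the degrees, and the freedom of the boundary to adapt to the sample. None of the three can be removed. The quadratic form $f^TLf$ also collects degree variation from the interior of a cluster, so it needs a larger bandwidth and has a slower rate.

A logarithmic gap remains in dimension five. Our sharp rates assume a $C^2$ density on Euclidean space. Natural next steps are to extend them to densities with jumps and to submanifolds, and to let the condition number grow with $N$.
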